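# Inexact-Restoration Method with Approximate Projections and Almost Surely Bouligand-Stationary Limit Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Inexact-Restoration method is presented for minimizing a $C^1$ function subject to $C^1$ equality constraints on a compact convex subset of $\mathbb R^n$. The restoration procedure must reach any prescribed feasibility tolerance, but its effect need not be bounded by a multiple of the infeasibility. If the increase that it causes in the objective vanishes with the infeasibility, at any rate, then every limit point is feasible and satisfies a sequential optimality condition. If it moves points by at most $\beta$ times their distance to the feasible set, then, with probability one, every limit point is Bouligand stationary. No constraint qualification is needed for this, and the KKT conditions follow under Guignard's, the weakest one. The method uses random probes. Near a point with a tangent direction descending at angle $\alpha$, a probe of suitable radius succeeds with probability at least $\max\{1,\sqrt{\beta^2-1}\cot\alpha\}^{-n-o(n)}$. In the worst case, no method based on first-order evaluations and restorations attains a smaller base.

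**Key Words:** Nonlinear Programming, restoration methods, Bouligand stationarity, constraint qualifications, global convergence, lower bounds.

## 1 Introduction

Inexact-Restoration (IR) methods [1, 2] minimize $f(x)$ subject to $C(x)=0$, $x\in\Omega$, by alternating a feasibility phase, which the user may design freely, with a descent phase on linearized constraints. In the method of Martínez [1], the feasibility phase replaces $x$ by a point $y$ such that

$$|C(y)|\le r|C(x)|,\qquad |y-x|\le\bar\beta|C(x)|, \tag{1}$$

where $r<1$. For Lipschitz derivatives, Theorem 5.2 of [1] shows that limit points are feasible and that the tangent Cauchy direction vanishes along some convergent subsequence. The limit of that subsequence is a Karush-Kuhn-Tucker (KKT) point if it is regular. The same paper asks what can be proved without regularity and without the second inequality in (1).

Later work strengthened the conclusion. Fischer and Friedlander [3] obtained vanishing tangent directions along the whole sequence, and multipliers were incorporated into their scheme in [4]. Complexity bounds were given in [5]. The strongest result on IR limit points known to us is that of Andreani, Ramos and Secchin [6]. It replaces the approximate gradient projection (AGP) condition [7] by the complementary approximate KKT (CAKKT) condition [8], and so gives KKT points under CAKKT-regularity [9]. Li and Milz [10] use (1) to bound a Fritz John residual. Outside IR, augmented Lagrangian methods have bounded multipliers under an error bound [11], and gradient descent with *exact* projections on the feasible set accumulates at Bouligand-stationary (B-stationary) points [12].

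Two limitations remain. If (1) is available at every point, the constraints must satisfy an error bound. Moreover, AGP and CAKKT may hold at points that have feasible descent directions (Section 7).

The method introduced here addresses both, for $C^1$ data and compact convex $\Omega$. Restoration is carried out up to tolerances that tend to zero. The main result, Theorem 5.2, has two levels.

- Suppose that the increase of $f$ caused by restoration vanishes with the infeasibility. Then all limit points satisfy AGP (and CAKKT, if $\Omega$ is a box), and those at which an error bound holds are KKT points.
- Suppose also that restoration is a projection up to an unknown factor $\beta$. Then, almost surely, all limit points are B-stationary. Hence they are KKT points under Guignard's condition, which is the weakest possible constraint qualification [13].

Procedures with both properties exist for every feasible problem. An almost sure statement could also be obtained by sampling $\Omega$ densely, as in random search [15], so the second level should be read with its quantitative form. Theorem 5.1 gives a success probability for one probe that does not deteriorate at small scales. Theorem 7.1 shows that its exponential dependence on the dimension is optimal.

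Several ingredients are borrowed. The tangent subproblem is an exact-penalty model in the style of Fletcher [14]. Step 4 below is the proximal penalty construction behind sequential optimality conditions [7, 8], and its multipliers are bounded by reasoning related to [11]. Random and dense trial directions come from [15, 16], and hiding a direction in a spherical cap is a classical lower-bound device [17]. To our knowledge, the labels that replace the merit function, the stationarity results for approximate projections and the exact exponential rate are new.

Sections 2 and 3 contain the algorithm and the hypotheses. Feasibility is treated in Section 4 and optimality in Section 5. Section 6 gives restoration procedures and a complexity bound in the setting of [1]. Section 7 contains examples and the lower bound, and Section 8 discusses limitations.

## 2 Description of the Algorithm

The problem is

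$$\text{Minimize } f(x)\ \text{ s.t. }\ C(x)=0,\ x\in\Omega\subset\mathbb R^n. \tag{2}$$

Throughout, $n\ge2$, $\Omega$ is compact and convex, and $f$ and $C$ are continuously differentiable near $\Omega$, with values in $\mathbb R$ and $\mathbb R^m$. The Euclidean norm is $|\cdot|$, the projection on a closed convex set $S$ is $P_S$, and the feasible set is $\mathcal F$. We write

$$D(x)=\operatorname{dist}(x,\mathcal F),\qquad L(x,\lambda)=f(x)+\langle\lambda,C(x)\rangle,\qquad G=\max_\Omega|\nabla f|.$$

A *restoration procedure* is given. For $x\in\mathbb R^n$ and $\eta>0$, it returns a point

$$R(x,\eta)\in\Omega\quad\text{with}\quad|C(R(x,\eta))|\le\eta. \tag{3}$$

By compactness, $\mathcal F\neq\emptyset$. The answers of $R$, and all free choices below, may depend measurably on the past.

The parameters are:

- tolerances $\eta_k>0$ with $\eta_k\to0$;
- integers $0\le N_k\le k$ with $N_k\to\infty$, as slowly as desired;
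- radii $1\ge\Delta_0>\Delta_1>\cdots$ with $\Delta_j\to0$ and $\Delta_{j+1}/\Delta_j\to1$, such as $\Delta_j=\exp(-\sqrt j)$;
- an enumeration $(\delta_i,\rho_i)$, $i\ge0$, of all pairs $(\Delta_j,2^q)$, $j,q\in\{0,1,\dots\}$.

For $y\in\Omega$, define the elastic tangent step

$$s(y;\delta,\rho)=\operatorname{argmin}\Big\{\langle\nabla f(y),s\rangle+\rho|C'(y)s|+\frac{|s|^2}{2\delta}\ :\ y+s\in\Omega\Big\},$$

and let $s_i(y)=s(y;\delta_i,\rho_i)$.

The algorithm keeps a list of points, each with a label that records the highest objective value seen at that point or at its restorations. Initially the list contains one point $x^0\in\Omega$, with label $f(x^0)$. Iteration $k\ge0$ is as follows.

**Algorithm 2.1**

**Step 1. Selection.** Let $x^k$ be an entry of the list with the smallest label, and call this label $U_k$.

**Step 2. Feasibility phase.** Compute $y^k=R(x^k,\eta_k)$. Change the label of $x^k$ to $\max\{U_k,f(y^k)\}$.

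**Step 3. Trials.** For $i=0,\dots,N_k$, compute $z^{k,i}=R(y^k+s_i(y^k),\eta_k)$. If

$$f(z^{k,i})\le f(y^k)-0.1\,|s_i(y^k)|^2/\delta_i, \tag{4}$$

accept trial $i$ and go to Step 4. Otherwise reject it and, if $\nabla f(y^k)\ne0$, make a probe of radius $\delta_i$ at $y^k$ by Algorithm 2.2 before continuing.

**Step 4. Safeguard.** Let $\Phi_k(v)=f(v)+\frac12|v-y^k|^2+\frac1{2\eta_k}|C(v)|^2$. Find $v^k\in\Omega$ such that

$$\Phi_k(v^k)\le\Phi_k(y^k),\qquad\max_{z\in\Omega}\langle\nabla\Phi_k(v^k),v^k-z\rangle\le\eta_k. \tag{5}$$

Set $\lambda^k=C(v^k)/\eta_k$ and compute $R(v^k,\eta_k)$.

**Step 5. Update.** Optionally, restore finitely many other points with tolerance $\eta_k$, such as the Lagrangian tangent point of [1]. Among all outputs of $R$ in this iteration, including $y^k$, let $w^k$ have the smallest objective value. Add $w^k$ to the list with label $f(w^k)$.

**Algorithm 2.2 (probe of radius $\delta$ at $y$)**

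**Step 1.** Set $e=-\nabla f(y)/|\nabla f(y)|$. Independently of each other and of the past, draw $\xi$ uniformly from the unit sphere of $e^\perp$ and $\vartheta$ uniformly from $[0,\pi/2]$.

**Step 2.** Set $p=(\cos\vartheta)\xi+(\sin\vartheta)e$ and return $R(y+\delta p,\eta_k)$.

**Lemma 2.1.** *Step 4 can be completed by finitely many projected gradient steps. Each $s_i$ is continuous on $\Omega$. For $y\in\Omega$ and $s=s_i(y)$,*

$$\langle\nabla f(y),s\rangle+\rho_i|C'(y)s|\le-|s|^2/\delta_i, \tag{6}$$

*and there is $\lambda$ with $|\lambda|\le\rho_i$ such that*

$$|P_\Omega(y-\nabla L(y,\lambda))-y|\le|s|/\delta_i. \tag{7}$$

*Proof.* The projected gradient method with Armijo search, started at $y^k$, does not increase $\Phi_k$ and has stationary limit points [18, Section 2.3]. The maximum in (5) is continuous in $v^k$ and vanishes at stationary points. So (5) is reached in finitely many steps.

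The point $y+s_i(y)$ is the unique minimizer, over the fixed compact set $\Omega$, of a function that is jointly continuous in $y$ and the variable. Hence it is continuous in $y$. Its optimality condition gives $\lambda$ with

$$|\lambda|\le\rho_i,\qquad\langle\lambda,C'(y)s\rangle=\rho_i|C'(y)s|,\qquad y+s=P_\Omega(y-\delta_i\nabla L(y,\lambda)).$$

Testing the projection inequality with $y$ gives (6). Inequality (7) holds because $\delta_i\le1$ and $|P_\Omega(y-tg)-y|/t$ is nonincreasing in $t>0$ for every $g$ [18, Section 2.3]. □

## 3 Assumptions on the Problem

Our two assumptions concern the restoration procedure. The algorithm does not use the quantities $\omega$ and $\beta$ that appear in them.

**A1.** There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$, with $\omega(t)\to0$ as $t\to0$, such that every call with $x\in\Omega$ satisfies
$$f(R(x,\eta))\le f(x)+\omega(|C(x)|).$$

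**A2** (at a point $x^*\in\mathcal F$). There are $\beta>1$ and an open set $V\ni x^*$ such that every call with $x\in V$ satisfies
$$|R(x,\eta)-x|\le\beta D(x).$$

If A2 holds with $V=\mathbb R^n$, then A1 holds with $\omega(t)=G\beta\max\{D(x):x\in\Omega,\ |C(x)|\le t\}$, which tends to zero by compactness. Thus a nearest-point map satisfies both assumptions for every feasible problem.

Let $T_S(x)$ be the tangent cone of $S$ at $x$, formed by the vectors $d$ such that $\operatorname{dist}(x+t_ld,S)=o(t_l)$ for some sequence $t_l\downarrow0$. Let $N_\Omega(x)$ be the normal cone of $\Omega$, and put

$$K(x)=\{d\in T_\Omega(x):C'(x)d=0\}.$$

A point $x\in\mathcal F$ is *B-stationary* if $\langle\nabla f(x),d\rangle\ge0$ for all $d\in T_{\mathcal F}(x)$. It is a *KKT point* if $-\nabla L(x,\lambda)\in N_\Omega(x)$ for some $\lambda$. Since $T_{\mathcal F}(x)\subset K(x)$, KKT points are B-stationary. We refer to three conditions at $x\in\mathcal F$:

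- *error bound:* $D(z)\le\mu|C(z)|$ for some $\mu$ and all $z\in\Omega$ near $x$;
- *Abadie:* $T_{\mathcal F}(x)=K(x)$;
- *Guignard:* the polar of $T_{\mathcal F}(x)$ equals $N_\Omega(x)+\operatorname{range}C'(x)^T$.

Under Guignard's condition, B-stationary points are KKT points. For polyhedral $\Omega$, Abadie's condition implies Guignard's.

**Lemma 3.1.** *If $x\in\mathcal F$ and $d\in T_{\mathcal F}(x)$, then $D(x+\delta d)=o(\delta)$ as $\delta\to0$ along a subsequence of $\{\Delta_j\}$.*

*Proof.* Take $t_l\downarrow0$ with $D(x+t_ld)=o(t_l)$, and $j(l)$ with $\Delta_{j(l)+1}<t_l\le\Delta_{j(l)}$. Then $\Delta_{j(l)}/t_l\to1$, and $D$ is 1-Lipschitz. □

**Lemma 3.2.** *Let $x\in\Omega$. For each $\rho>0$, the limit $d_\rho=\lim_{\delta\downarrow0}s(x;\delta,\rho)/\delta$ exists. As $\rho\to\infty$, $d_\rho$ tends to $d=P_{K(x)}(-\nabla f(x))$.*

*Proof.* Put $m_\rho(h)=\langle\nabla f(x),h\rangle+\rho|C'(x)h|+|h|^2/2$, and let $d_\rho$ minimize $m_\rho$ on $T_\Omega(x)$. The vector $h_\delta=s(x;\delta,\rho)/\delta$ minimizes $m_\rho$ on $(\Omega-x)/\delta$. These sets increase as $\delta\downarrow0$, and their union is dense in $T_\Omega(x)$. By strong convexity,
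$$\tfrac12|h_\delta-d_\rho|^2\le m_\rho(h_\delta)-m_\rho(d_\rho)\to0.$$

Next, $m_\rho(d_\rho)\le m_\rho(d)=m_0(d)\le0$. Hence $|d_\rho|\le2G$ and $\rho|C'(x)d_\rho|\le2G^2$. Every cluster point $\bar d$ of $d_\rho$ as $\rho\to\infty$ therefore lies in $K(x)$ and satisfies $m_0(\bar d)\le m_0(d)$. Since $d$ is the unique minimizer of $m_0$ on $K(x)$, we get $\bar d=d$. □

## 4 Convergence to Feasible Points

Feasibility is enforced by (3). The difficulty is that the increases $\omega(\eta_k)$ allowed by A1 need not be summable, so successive restorations might undo all progress in $f$. The labels prevent this. Define

$$\epsilon_k=\max\{0,f(y^k)-U_k\},\qquad\tau_k=f(y^k)-f(w^k)\ge0.$$

**Lemma 4.1.** *Under A1, $\epsilon_k\to0$ and $\sum_k\epsilon_k\le\omega(|C(x^0)|)+\sum_k\omega(\eta_k)$, where the right-hand side may be infinite.*

*Proof.* The label of an entry $x$ starts at $f(x)$ and, by A1, never exceeds $f(x)+\omega(|C(x)|)$. It increases by $\epsilon_k$ when the entry is selected at iteration $k$. So the numbers $\epsilon_k$ associated with this entry add up to at most $\omega(|C(x)|)$. Since $|C(w^k)|\le\eta_k$, the bound on the sum follows.

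Fix $\varepsilon>0$. Only finitely many entries have $\omega(|C(x)|)\ge\varepsilon$. Only these can give $\epsilon_k\ge\varepsilon$, and each does so finitely often. □

**Theorem 4.1.** *Under A1, every limit point of $\{y^k\}$ is feasible, $\{f(y^k)\}$ converges, and $\tau_k\to0$.*

*Proof.* Feasibility follows from $|C(y^k)|\le\eta_k$. Let $f_*$ be the infimum of $f(x)+\omega(|C(x)|)$ over all entries ever placed in the list. Once $x$ is in the list, $U_k\le f(x)+\omega(|C(x)|)$. Hence $\limsup U_k\le f_*$, and Lemma 4.1 gives $\limsup f(y^k)\le f_*$. On the other hand,
$$f(y^k)\ge f(w^k)\ge f_*-\omega(\eta_k).$$
Thus both $f(y^k)$ and $f(w^k)$ tend to $f_*$. □

## 5 Convergence to Optimality

We examine in turn the safeguard, the tangent trials and the probes. Define

$$\gamma_k=\max_{z\in\Omega}\langle\nabla L(v^k,\lambda^k),v^k-z\rangle,\qquad d^k_{tan}=P_{\pi_k}(v^k-\nabla f(v^k))-v^k,$$

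where $\pi_k=\{z\in\Omega:C'(v^k)(z-v^k)=0\}$.

**Lemma 5.1.** *Under A1, the quantities $|v^k-y^k|$, $|\lambda^k||C(v^k)|$, $\gamma_k$ and $d^k_{tan}$ tend to zero.*

*Proof.* By (3) and (5), $\Phi_k(v^k)\le f(y^k)+\eta_k/2$. Since $f$ is bounded on $\Omega$, this gives $C(v^k)\to0$. By A1 and Step 5, $f(w^k)\le f(v^k)+\omega(|C(v^k)|)$. Therefore

$$\tfrac12|v^k-y^k|^2+\tfrac12|\lambda^k||C(v^k)|\le\tau_k+\omega(|C(v^k)|)+\eta_k/2\to0.$$

Since $\nabla\Phi_k(v^k)=\nabla L(v^k,\lambda^k)+v^k-y^k$, we have $0\le\gamma_k\le\eta_k+|v^k-y^k|\operatorname{diam}\Omega\to0$. Finally, the projection inequality and $C'(v^k)d^k_{tan}=0$ give

$$|d^k_{tan}|^2\le-\langle\nabla f(v^k),d^k_{tan}\rangle=-\langle\nabla L(v^k,\lambda^k),d^k_{tan}\rangle\le\gamma_k.\qquad\square$$

**Lemma 5.2.** *Assume A1, and let a subsequence $\{y^k\}_{k\in J}$ converge to a point $x^*$ that is not KKT. Then, for each $i$, trial $i$ is reached and rejected for all large $k\in J$.*

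*Proof.* Otherwise, since $N_k\to\infty$, some trial $j\le i$ is accepted for infinitely many $k\in J$. For these $k$, (4) gives $0.1|s_j(y^k)|^2/\delta_j\le\tau_k\to0$. By continuity, $s_j(x^*)=0$. By (7), the feasible point $x^*$ is then KKT, a contradiction. □

For $\beta>1$ and $\alpha\in(0,\pi/2]$, put

$$\kappa=\kappa(\alpha,\beta)=\sqrt{\beta^2-1}\,\cot\alpha,\qquad a=\sqrt{1-\beta^{-2}}.$$

Both the analysis of the probes and the lower bound rest on the identity

$$Q(\phi):=\cos^2\alpha\cos^2\phi+\frac{\sin^2\alpha}{a^2}=1+\frac{\sin^2\alpha}{\beta^2-1}\,(1-\kappa^2\sin^2\phi). \tag{8}$$

We also need the normalized measure $\sigma(\phi)$ of a cap of angular radius $\phi\in(0,\pi/2)$ in the unit sphere of $\mathbb R^{n-1}$. It satisfies

$$\frac{\sin^{n-2}\phi}{\pi n}\le\sigma(\phi)\le\frac{\sin^{n-2}\phi}{2}. \tag{9}$$

For $n=2$ this is clear, since $\sigma=1/2$. For $n\ge3$, $\sigma(\phi)=\int_0^\phi\sin^{n-3}t\,dt\big/\int_0^\pi\sin^{n-3}t\,dt$. Inserting a factor $\cos t$ in the numerator gives the lower bound. The substitution $\sin t=\sin\phi\sin t'$, for which $\cos t'\le\cos t$, gives the upper bound.

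**Lemma 5.3.** *Let $\nu>\max\{1,\kappa(\alpha,\beta)\}$. There are $b,c>0$ and $\ell\in(0,1]$, depending only on $\alpha,\beta,\nu$, with the following property. For any unit vectors $e,u\in\mathbb R^n$ with $\langle u,e\rangle=\sin\alpha$, the vector $p$ of Algorithm 2.2 satisfies*

$$\langle p,e\rangle-\beta|p-\ell u|\ge2b \tag{10}$$

*with probability at least $c\,\nu^{2-n}/n$.*

*Proof.* Write $u=(\cos\alpha)u'+(\sin\alpha)e$ with $u'$ a unit vector in $e^\perp$, and let $\phi=\arcsin(1/\nu)$. If the angle between $\xi$ and $u'$ is at most $\phi$, then

$$\langle p,u\rangle\ge\psi(\vartheta):=\cos\vartheta\cos\alpha\cos\phi+\sin\vartheta\sin\alpha.$$

Choose $\vartheta_0\in(0,\pi/2]$ such that $(\cos\vartheta_0,\ a\sin\vartheta_0)$ is parallel to $(\cos\alpha\cos\phi,\ a^{-1}\sin\alpha)$. The inner product of these vectors is $\ell:=\psi(\vartheta_0)\in(0,1]$. By (8), $Q(\phi)>1$, so

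$$\ell^2=(\cos^2\vartheta_0+a^2\sin^2\vartheta_0)\,Q(\phi)>1-\beta^{-2}\sin^2\vartheta_0.$$

For $\xi$ as above, the left-hand side of (10) is at least $\sin\vartheta-\beta\sqrt{1-2\ell\psi(\vartheta)+\ell^2}$. At $\vartheta_0$ this continuous function equals $\sin\vartheta_0-\beta\sqrt{1-\ell^2}>0$. So it is at least some $2b>0$ on an interval $I\subset[0,\pi/2]$ of positive length, where $b$ and $I$ depend only on $\alpha,\beta,\nu$. The probability of (10) is at least $(2|I|/\pi)\,\sigma(\phi)$, and (9) completes the proof. □

If $x^*\in\mathcal F$ is not B-stationary, define its *descent angle* $\alpha\in(0,\pi/2]$ by

$$|\nabla f(x^*)|\sin\alpha=\max\{-\langle\nabla f(x^*),u\rangle:u\in T_{\mathcal F}(x^*),\ |u|=1\}.$$

**Theorem 5.1.** *Let $x^*\in\mathcal F$ have descent angle $\alpha$, and let A2 hold at $x^*$ with constant $\beta$. Let $\nu,b,c$ be as in Lemma 5.3. Then infinitely many radii $\delta\in\{\Delta_j\}$ have the following property. For every $y\in\Omega$ with $|y-x^*|<\delta^2$, we have $\nabla f(y)\neq0$, and a probe of radius $\delta$ at $y$, with any tolerance, returns a point $w$ with*

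$$f(w)\le f(y)-b\,|\nabla f(x^*)|\,\delta$$

*with probability at least $c\,\nu^{2-n}/n$.*

*Proof.* Let $u$ attain the maximum above. By Lemma 3.1, $D(x^*+\delta\ell u)=o(\delta)$ along a subsequence of radii. We let $\delta\to0$ along it. All error terms below are uniform in $y$, in $p$ and in the answer of $R$.

The vector $e=-\nabla f(y)/|\nabla f(y)|$ is defined for small $\delta$ and tends to $e^*=-\nabla f(x^*)/|\nabla f(x^*)|$. Let $u_y$ be the image of $u$ under the plane rotation that takes $e^*$ to $e$. Then $\langle u_y,e\rangle=\sin\alpha$ and $|u_y-u|\le|e-e^*|\to0$. Since $D$ is 1-Lipschitz, the point $z=y+\delta p$ satisfies

$$D(z)\le\delta|p-\ell u_y|+\delta\ell|u_y-u|+|y-x^*|+D(x^*+\delta\ell u)=\delta|p-\ell u_y|+o(\delta).$$

For small $\delta$ we have $z\in V$, so $|w-z|\le\beta D(z)$ and $|w-y|=O(\delta)$. By the uniform continuity of $\nabla f$ on $\Omega$,

$$\begin{aligned}f(w)-f(y)&\le\langle\nabla f(y),\delta p\rangle+|\nabla f(y)|\,\beta D(z)+o(\delta)\\&\le-\delta|\nabla f(y)|\big(\langle p,e\rangle-\beta|p-\ell u_y|\big)+o(\delta).\end{aligned}$$

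Apply Lemma 5.3 to $e$ and $u_y$. With the stated probability, the last expression is at most $-2b|\nabla f(x^*)|\delta+o(\delta)$. This proves the claim for all small radii of the subsequence. □

**Theorem 5.2.** *Let $\Omega$ be compact and convex, let $f$ and $C$ be continuously differentiable, and let $R$ satisfy (3) and A1. Then Algorithm 2.1 has the following properties, of which 1–4 hold for every outcome of the draws.*

1. *$C(y^k)\to0$, $\{f(y^k)\}$ converges, and every limit point of $\{y^k\}$ is feasible.*
2. *Along the whole sequence, $v^k-y^k\to0$, $d^k_{tan}\to0$, $\gamma_k\to0$ and $|\lambda^k||C(v^k)|\to0$.*
3. *Every limit point at which the error bound holds is a KKT point.*
4. *Every limit point at which A2 and Abadie's condition hold is B-stationary, and is a KKT point if $\Omega$ is polyhedral.*
5. *With probability one, every limit point at which A2 holds is B-stationary, and hence is a KKT point if it satisfies Guignard's condition.*

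*Proof.* Items 1 and 2 follow from (3), Theorem 4.1 and Lemma 5.1.

*Item 3.* Work along a subsequence with $y^k\to x^*$, so that $v^k\to x^*$. Let $\bar v^k$ be a feasible point nearest to $v^k$. For large $k$, $|v^k-\bar v^k|\le\mu|C(v^k)|$. The uniform continuity of $C'$ then gives, for large $k$,

$$|C'(v^k)(v^k-\bar v^k)-C(v^k)|\le\tfrac12|C(v^k)|.$$

Taking $z=\bar v^k$ in (5), we obtain

$$\tfrac12|\lambda^k||C(v^k)|\le\eta_k+(G+\operatorname{diam}\Omega)\,\mu|C(v^k)|.$$

Division by $\eta_k$ gives $\frac12|\lambda^k|^2\le1+(G+\operatorname{diam}\Omega)\mu|\lambda^k|$. So the multipliers have a cluster point $\lambda^*$. Since $\gamma_k\to0$, we get $-\nabla L(x^*,\lambda^*)\in N_\Omega(x^*)$.

*Item 4.* Suppose that such a limit point $x^*$ is not B-stationary. Put $g=\nabla f(x^*)$ and $d=P_{K(x^*)}(-g)$. Then $d\ne0$, $\langle g,d\rangle=-|d|^2$ and, by Abadie's condition, $d\in T_{\mathcal F}(x^*)$.

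Take any $i$ with $x^*+s_i(x^*)\in V$. By Lemma 5.2 and A2, for large $k$ in a subsequence converging to $x^*$,

$$f(y^k)-0.1|s_i(y^k)|^2/\delta_i<f(z^{k,i})\le f(y^k+s_i(y^k))+G\beta D(y^k+s_i(y^k)).$$

In the limit, with $s=s_i(x^*)$,

$$0\le f(x^*+s)-f(x^*)+G\beta D(x^*+s)+0.1|s|^2/\delta_i.$$

Fix $\rho=2^q$, divide by $\delta_i$, and let $\delta_i\to0$ along the radii given by Lemma 3.1 for $d$, keeping $\rho_i=\rho$. Lemma 3.2 yields

$$0\le\langle g,d_\rho\rangle+G\beta|d_\rho-d|+0.1|d_\rho|^2.$$

As $q\to\infty$ we obtain $0\le-0.9|d|^2$, which is false.

*Item 5.* Let $Z$ be the set of feasible points that satisfy A2 and are not B-stationary. For each $x\in Z$, Theorem 5.1 provides an open ball $W_x\ni x$, an index $i_x$ and numbers $t_x,q_x>0$ with the following property. Whenever $y^k\in W_x$ and trial $i_x$ is rejected, the ensuing probe forces $\tau_k\ge t_x$ with conditional probability at least $q_x$.

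Let $B_x$ be the event that, for infinitely many $k$, $y^k\in W_x$ and trial $i_x$ is rejected. By the conditional Borel-Cantelli lemma, almost surely on $B_x$ we have $\tau_k\ge t_x$ infinitely often. Since $\tau_k\to0$ in every run, $B_x$ has probability zero.

Choose countably many balls $W_x$ that cover $Z$. If a run has a limit point $x^*\in Z$, then $x^*$ lies in one of these balls and is not KKT. By Lemma 5.2, the corresponding event $B_x$ occurs. Such runs therefore lie in a countable union of null events. □

Item 2 gives AGP at every limit point. If $\Omega$ is a box, it also gives CAKKT. Indeed, take the positive and negative parts of $\nabla L(v^k,\lambda^k)$ as multipliers of the bounds. Then $\gamma_k$ is the sum of their complementarity products.

## 6 Algorithms for the Feasibility Phase

It is enough to define $R$ on $\Omega$ and to set $R(x,\eta)=R(P_\Omega x,\eta)$ elsewhere. Since $D(x)^2\ge|x-P_\Omega x|^2+D(P_\Omega x)^2$, this extension preserves A2, with $\beta$ replaced by $\sqrt{1+\beta^2}$. Let $\varphi=|C|^2/2$.

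**Theorem 6.1.**

*(a) Suppose that a step satisfying (1), with $y\in\Omega$, is available at every $x\in\Omega$, and that $R$ repeats it until the tolerance is met. Then A1 holds with a linear $\omega$. Both A2 and the error bound hold at every feasible point.*

*(b) Suppose that $\Omega$ is a box, $C$ is analytic or semialgebraic, $\nabla\varphi$ is $\Lambda$-Lipschitz on $\Omega$, and every stationary point of $\varphi$ on $\Omega$ is feasible. Let $R$ iterate $x_{j+1}=P_\Omega(x_j-\nabla\varphi(x_j)/\Lambda)$ from $x_0=x$ until the tolerance is met. Then $R$ terminates and satisfies A1.*

*Proof.* (a) The infeasibility decreases geometrically, so the total displacement is at most $\bar\beta|C(x)|/(1-r)$. This gives A1. It also gives A2, because $|C(x)|\le D(x)\max_\Omega|C'|$. If the repetition is never stopped, it converges to a feasible point, which proves the error bound (as in [10, Proposition 2.3]).

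(b) Put $\chi(x)=\operatorname{dist}(0,\nabla\varphi(x)+N_\Omega(x))$. By the Łojasiewicz inequality [19, Theorem 3.1], each feasible point has a neighborhood in $\Omega$ on which $\chi\ge c_0\varphi^\theta$, for some $c_0>0$ and $\theta\in(0,1)$. The function $\chi$ is lower semicontinuous and is positive outside $\mathcal F$. By compactness, one pair $(c_0,\theta)$ works on all of $\Omega$.

We now follow the finite-length argument of [20]. With $h_j=|x_{j+1}-x_j|$ and $\varphi_j=\varphi(x_j)$,

$$\varphi_j-\varphi_{j+1}\ge\Lambda h_j^2/2,\qquad c_0\varphi_{j+1}^\theta\le\chi(x_{j+1})\le2\Lambda h_j.$$

An infinite run would have $h_j\to0$ and $\varphi_j\to0$, so $R$ terminates. For $j\ge1$ before termination, concavity gives

$$\varphi_j^{1-\theta}-\varphi_{j+1}^{1-\theta}\ge c_1h_j^2/h_{j-1}\ge c_1(2h_j-h_{j-1}),\qquad c_1=(1-\theta)c_0/4.$$

Summing, and using $h_0\le\sqrt{2\varphi_0/\Lambda}$, we get $\sum_jh_j\le2\sqrt{2\varphi_0/\Lambda}+\varphi_0^{1-\theta}/c_1$. Multiplying by $G$ gives A1. □

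Part (b) uses Assumption A5 of [1] but not its regularity assumption A4.

Assumption A2 can also come from the structure of the problem, however degenerate $C$ may be. Suppose that $\Omega=\Omega_1\times\Omega_2$ and that $\mathcal F$ is the graph of a map $S$ on $\Omega_1$ with nonempty values, which is $\Lambda$-Lipschitz in the Hausdorff distance. A Lipschitz control-to-state map is an example. Keep $x_1$ and replace $x_2$ by a nearest point of $S(x_1)$. For any $\bar x\in\mathcal F$, the displacement is at most $|x_2-\bar x_2|+\Lambda|x_1-\bar x_1|$. Hence it is at most $\sqrt{1+\Lambda^2}\,D(x)$.

In the setting of part (a), Theorem 5.2 shows that all limit points are KKT points, with no further constraint qualification. With Lipschitz derivatives, the order $\varepsilon^{-2}$ of [5, 10] is attained for a KKT residual with bounded multipliers.

**Theorem 6.2.** *Let $C'$ and $\nabla f$ be Lipschitz on $\Omega$, with constants $L_1$ and $L_2$. Assume A1 with $\omega(t)=\beta_0t$, and take $\eta_k=\eta_0/(k+1)^2$. There is $M$ such that, for every $\varepsilon\in(0,1]$, all but $O(\varepsilon^{-2})$ iterations satisfy*

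$$|C(y^k)|\le\varepsilon,\qquad\min_{|\lambda|\le M}|P_\Omega(y^k-\nabla L(y^k,\lambda))-y^k|\le\varepsilon. \tag{11}$$

*The exceptional iterations contain $O(\varepsilon^{-2})$ trials in total. This remains true if the probes and Step 4 are omitted.*

*Proof.* Fix $j$ with $\rho_j\ge\beta_0$ and $\delta_j(L_2+\beta_0L_1)\le1$. Put $M=\max_{i\le j}\rho_i$ and $\underline\delta=\min_{i\le j}\delta_i$. There is $k_\varepsilon=O(1/\varepsilon)$ such that $N_k\ge j$, $\eta_k\le\varepsilon$ and $\beta_0\eta_k\le0.4\underline\delta\varepsilon^2$ for $k\ge k_\varepsilon$. The earlier iterations contain at most $k_\varepsilon^2$ trials.

Let $k\ge k_\varepsilon$ violate (11). By (7), $|s_i(y^k)|^2/\delta_i\ge\underline\delta\varepsilon^2$ for all $i\le j$. If trial $j$ is reached, then, with $s=s_j(y^k)$, A1 and (6) give

$$\begin{aligned}f(z^{k,j})&\le f(y^k)+\langle\nabla f(y^k),s\rangle+\beta_0|C'(y^k)s|+\beta_0\eta_k+\tfrac12(L_2+\beta_0L_1)|s|^2\\&\le f(y^k)-0.5|s|^2/\delta_j+\beta_0\eta_k.\end{aligned}$$

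This implies (4). So one of the first $j+1$ trials is accepted, and $\tau_k\ge0.1\underline\delta\varepsilon^2$.

Finally, $U_{k+1}\le f(w^k)\le U_k+\epsilon_k-\tau_k$ for every $k$. By Lemma 4.1,

$$\sum_k\tau_k\le f(x^0)-\min_\Omega f+\beta_0\Big(|C(x^0)|+\sum_k\eta_k\Big)<\infty.$$

Both counts follow. □

## 7 Some Examples and a Lower Bound

**Example 7.1.** Minimize $x_1$ on $[-1,1]^2$ subject to $C(x)=(x_2,\ x_1x_2)=0$. Halving $x_2$ satisfies (1) everywhere. Start the method of [1] at $(0,1)$ with this restoration. The Jacobian is nonsingular whenever $x_2\ne0$, so each tangent set is a single point and the iterates are $(0,2^{-k})$. Their limit is not B-stationary. Thus the conclusions of Theorem 5.2 require a change of algorithm. By Theorems 6.1(a) and 5.2, Algorithm 2.1 with repeated halving converges to the only KKT point, $(-1,0)$.

**Example 7.2.** Minimize $x_1$ on $[-1,1]^2\times[0,2]$ subject to $x_1^4-x_2^2+x_3=0$. Here $T_{\mathcal F}(0)=K(0)=\mathbb R^2\times\{0\}$, so the origin satisfies Abadie's condition and is not B-stationary. For $v=(-t,0,0)$ and $\lambda=1/(4t^3)$, with $t\downarrow0$, we have
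$$-\nabla L(v,\lambda)=(0,0,-\lambda)\in N_\Omega(v),\qquad|\lambda||C(v)|=t/4\to0.$$
So AGP, CAKKT and the limits in item 2 are all compatible with convergence to the origin. Under A2, item 4 excludes it.

When Abadie's condition fails, the exponential cost in Theorem 5.1 cannot be avoided in general. A *query* at a point $x$ reveals $f(x)$, $C(x)$, their first derivatives, and $R(x,\eta)$ for a chosen $\eta$.

**Theorem 7.1.** *Let $\beta>1$ and $\alpha\in(0,\pi/2)$ satisfy $\kappa=\kappa(\alpha,\beta)>1$. Let $\Omega$ be the unit ball of $\mathbb R^n$ and $f(x)=-x_n$. There is a family of scalar constraints with Lipschitz gradients, each with a restoration procedure, such that:*

1. *A1 holds, and A2 holds with constant $\beta$ and $V=\mathbb R^n$.*
2. *The origin is feasible, satisfies Guignard's condition and has descent angle $\alpha$.*
3. *For every method, possibly randomized, that makes $N$ queries and outputs a point, there is a member of the family on which the output is a feasible point with $f<0$ with probability at most $(N+1)\kappa^{2-n}$.*

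*For fixed $\alpha$ and $\beta$, the least number of queries that finds such a point with probability at least $1/2$ on every member is $\kappa^{n+o(n)}$.*

*Proof.* For a unit vector $u'\in\mathbb R^{n-1}$, put $u=((\cos\alpha)u',\ \sin\alpha)$ and

$$H=\{x:x_n\le0\},\qquad r_u(x)=\operatorname{dist}(x,\mathbb R_+u),\qquad E_u=\{x:\beta r_u(x)<x_n\}.$$

Let $C_0(x)=\max\{x_n,0\}^2$. Define $C_u=C_0$ outside $E_u$, and

$$C_u(x)=x_n^2-\big(x_n^2-\beta^2r_u(x)^2\big)^2/x_n^2\qquad\text{for }x\in E_u.$$

The function $r_u^2$ has a Lipschitz gradient, and $x_n>0$ on $\overline{E_u}\setminus\{0\}$. The subtracted term vanishes with its gradient on the boundary of $E_u$. Hence $\nabla C_u$ is locally Lipschitz away from the origin. Since $C_u$ is positively homogeneous of degree two, $\nabla C_u$ is globally Lipschitz and $\nabla C_u(0)=0$.

The feasible set is $(H\cup\mathbb R_+u)\cap\Omega$. Its tangent cone at the origin is $H\cup\mathbb R_+u$, whose polar is $\{0\}$. This proves item 2.

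Let $R$ return a nearest feasible point if $x\in E_u$, and $P_{H\cap\Omega}(x)$ otherwise. If a closed convex cone $S$ is at distance $t$ from $x$, the orthogonal decomposition of $x$ along $S$ and its polar gives

$$\operatorname{dist}(x,S\cap\Omega)^2=\Psi(t):=t^2+\max\big\{\sqrt{|x|^2-t^2}-1,\,0\big\}^2.$$

The function $\Psi$ is nondecreasing on $[0,|x|]$, and its second term is nonincreasing. For $x\notin E_u$, the distances $t_0=\operatorname{dist}(x,H)$ and $t_1=r_u(x)$ satisfy $t_0\le\beta t_1$. Whether $t_0\le t_1$ or $t_0>t_1$, it follows that $\Psi(t_0)\le\beta^2\Psi(t_1)$. Thus $|R(x,\eta)-x|\le\beta D(x)$ for all $x$, which proves item 1.

Now draw $u'$ uniformly, and fix $x=(x',x_n)$. Let $\phi$ be the angle between $x'$ and $u'$, with $\phi=\pi/2$ if $x'=0$. If $x\in E_u$, then $|x|^2-\langle x,u\rangle^2\le r_u(x)^2<x_n^2/\beta^2$. Together with the Cauchy-Schwarz inequality, this gives

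$$|x'|^2+a^2x_n^2<\langle x,u\rangle^2\le(|x'|^2+a^2x_n^2)\,Q(\phi).$$

By (8), $\sin\phi<1/\kappa$. So $x'\ne0$, and $u'$ lies in one of two caps of radius $\arcsin(1/\kappa)$. By (9), the probability that $x\in E_u$ is at most $\kappa^{2-n}$.

Fix the random choices of the method, and run it with the answers given by $C_0$ and $P_{H\cap\Omega}$. Its $N$ queries and its output do not depend on $u$. With probability at least $1-(N+1)\kappa^{2-n}$, they all lie outside $E_u$. In that event the run on the true problem is identical. Its output then fails, because every feasible point with $f<0$ lies in $E_u$. Averaging over the random choices proves item 3.

Conversely, make a probe of radius $\delta\le1$ at the origin. Since $\delta\ell u$ is feasible, the probe returns a feasible point $w$ with $w_n\ge\delta(p_n-\beta|p-\ell u|)$. By Lemma 5.3, for every $\nu>\kappa$, $O(n\nu^{n-2})$ independent probes succeed with probability at least $1/2$. With item 3, this proves the last assertion. □

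## 8 Final Remarks

For $C^1$ problems, the results answer the question of [1] about nonregular points in terms of the quality of the restoration.

1. A vanishing deterioration of the objective gives sequential optimality at all limit points, and KKT points under an error bound.
2. A constant-factor projection gives B-stationarity without the help of the probes under Abadie's condition, and almost surely in general.
3. The worst-case cost of finding descent at angle $\alpha$, at a suitable radius, has exponential base $\max\{1,\sqrt{\beta^2-1}\cot\alpha\}$. This base equals one exactly when $\beta\cos\alpha\le1$, in agreement with the result of [12] for exact projections.

There are also limitations. Procedures satisfying A1 and A2 always exist for feasible problems, but they may be expensive. The useful radii in Theorem 5.1 depend on the problem, so that theorem does not bound the total work. The list grows by one point per iteration, and we have not tested the method numerically. Nonsmooth constraints, also raised in [1], are not covered.
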